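\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxruled]{algorithm2e}
\usepackage[bookmarks=false]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{The role of dimension in finding near-stationary points of convex functions stochastically}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Davis and Drusvyatskiy \cite{DD} proved that $O((L^2+\rho^2D^2)K^3/\eps^2)$ stochastic subgradients, with $K\approx\log(\rho D/\eps)$, suffice to bring the gradient of the Moreau envelope of a convex function below $\eps$. We show that the complexity of this task in $\R^d$ is $\Theta(dKL^2/\eps^2)$, with absolute constants, whenever $d\log^3(2d)\le K$. In every dimension it equals $K\min\{d,K\}L^2/\eps^2$ up to a factor $O(\log^{3/2}K)$.
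\end{abstract}

\section{Introduction}

A method that is optimal for decreasing the value of a convex function need not be optimal for decreasing its gradient. Nesterov \cite{Nes} addressed this by quadratic regularization. For stochastic gradients, Allen-Zhu \cite{AZ} regularized recursively and reached an $\eps$-stationary point of a smooth function with $\widetilde O(\eps^{-2})$ oracle calls. Foster et al.\ \cite{Foster} refined that method, still with three logarithmic factors in the stochastic term, and proved by a reduction from noisy binary search that one logarithm is necessary. The same gap arises for monotone inclusions, where Lee and Kim \cite{LK} recently listed it as open. This note shows that, for nonsmooth convex problems, the size of the logarithmic overhead is governed by the dimension.

The problem under study is
\begin{equation}\label{eq:problem}
\min_{x\in\cX}~g(x),
\end{equation}
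with $g\colon\R^d\to\R$ convex and Lipschitz, and $\cX$ a nonempty closed convex set of diameter at most $D$. Let $\varphi$ be the sum of $g$ and the indicator function of $\cX$. Stationarity is measured through the Moreau envelope
$$\varphi_\lambda(x)=\min_y\,\{\varphi(y)+\tfrac1{2\lambda}\|y-x\|^2\}.$$
If $\|\nabla\varphi_\lambda(x)\|\le\eps$, then some point within distance $\lambda\eps$ of $x$ has a subgradient of norm at most $\eps$. Fix $\rho>0$ and, with $\log$ denoting the binary logarithm, set
$$\lambda_*=\frac1{2\rho},\qquad K=\left\lceil\log\left(2+\frac{\rho D}{\eps}\right)\right\rceil .$$
The main theorem of Davis and Drusvyatskiy \cite{DD} produces a point $\bar z$ with $\EE\|\nabla\varphi_{\lambda_*}(\bar z)\|\le\eps$ from $O((L^2+\rho^2D^2)K^3/\eps^2)$ stochastic subgradients of second moment at most $L^2$. Let $T^*$ be the least number of oracle calls with which this guarantee can be achieved on all problems in $\R^d$. We prove that there are absolute constants $c,C>0$ such that, whenever $\eps\le c\min\{L,\rho D\}$,
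\begin{equation}\label{eq:main}
c\,\frac{L^2}{\eps^2}\min\left\{dK,\ \frac{K^2}{\log K}\right\}\ \le\ T^*\ \le\ C\,\frac{L^2}{\eps^2}\min\left\{dK+d^2\log^3(2d),\ K^2\right\}.
\end{equation}
The upper bound improves on \cite{DD} under the same assumptions. The two sides agree up to an absolute constant when $d\log^3(2d)\le K$. For larger $d$ we leave a gap of order at most $\log^{3/2}K$, which is a power of $\log\log(\rho D/\eps)$. The $K^2$ upper bound follows in a few lines from standard estimates. The substance of the note is the linear dependence on $d$, on both sides of \eqref{eq:main}.

Dimension is known to matter in two neighboring questions. Areces, Duchi, and Sommers \cite{ADS} obtain a stationarity residual $O(\sqrt{d/n})$ from $n$ sampled convex losses by randomly tilting the empirical risk. Their estimator has full access to each loss, so their result does not bound the number of subgradient queries. Beretta et al.\ \cite{BCCP} show that a dimension-dependent factor can replace the logarithm in the last-iterate objective error of the subgradient method. Our proofs use neither result. The techniques that we do borrow are credited where they appear.

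\subsection{Convergence Guarantees}\label{sec:upper}

We work with the oracle model of \cite{DD}.
\begin{enumerate}
\item[(A1)] A call at a point $x$ returns the vector $G(x,\xi)$, where $\xi$ is a fresh independent sample from a fixed distribution.
\item[(A2)] The map $G$ is measurable, and $\EE_\xi G(x,\xi)\in\partial g(x)$ for all $x$ in a neighborhood of $\cX$.
\item[(A3)] We have $\EE_\xi\|G(x,\xi)\|^2\le L^2$ for all $x\in\cX$.
\end{enumerate}
In particular, $g$ is $L$-Lipschitz on $\cX$. All constants hidden in $O(\cdot)$ are absolute.

We use two standard facts about a proper closed convex function $\psi$. First, $u=\nabla\psi_\lambda(x)$ if and only if $u\in\partial\psi(x-\lambda u)$. Therefore
\begin{equation}\label{eq:shift}
u=\nabla\psi_\lambda(x)\quad\Longrightarrow\quad u=\nabla\psi_{\lambda'}\big(x-(\lambda-\lambda')u\big)\quad\text{for all }\lambda'>0.
\end{equation}
Second,
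\begin{equation}\label{eq:smooth}
\tfrac\lambda2\|\nabla\psi_\lambda(y)-\nabla\psi_\lambda(x)\|^2\le\psi_\lambda(y)-\psi_\lambda(x)-\ip{\nabla\psi_\lambda(x)}{y-x}\le\tfrac1{2\lambda}\|y-x\|^2.
\end{equation}
Hence $\nabla\psi_\lambda$ is $\lambda^{-1}$-Lipschitz and cocoercive, the latter meaning that
$$\lambda\|\nabla\psi_\lambda(y)-\nabla\psi_\lambda(x)\|^2\le\ip{\nabla\psi_\lambda(y)-\nabla\psi_\lambda(x)}{y-x}.$$

Our methods call the oracle only to estimate gradients of envelopes. The next lemma is known: see \cite{Asi} for estimates of the first kind and \cite{NY} for the confidence amplification. We include a proof for completeness.

\begin{lem}[Estimating the gradient of the envelope]\label{lem:est}
Let $x\in\R^d$, $\lambda>0$, $0<\eta\le2L$, and $0<\delta\le\frac12$.
\begin{enumerate}
\item With $O(L^2/\eta^2)$ oracle calls and projections, one can compute an \emph{$\eta$-estimate} of $\nabla\varphi_\lambda(x)$, meaning a vector $\hat u$ with $\EE\|\hat u-\nabla\varphi_\lambda(x)\|^2\le\eta^2$.
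\item With $O(L^2\log(1/\delta)/\eta^2)$ calls and projections, one can compute an \emph{$(\eta,\delta)$-estimate}, meaning a vector that is within $\eta$ of $\nabla\varphi_\lambda(x)$ with probability at least $1-\delta$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $p=x-\lambda\nabla\varphi_\lambda(x)$ and $Q(y)=\frac12\|y-x\|^2$. Since $p$ minimizes $\lambda g+Q$ on $\cX$,
\begin{equation}\label{eq:sc}
\lambda(g(y)-g(p))+Q(y)-Q(p)\ge\tfrac12\|y-p\|^2\qquad\text{for all }y\in\cX.
\end{equation}
Set $y_1=\proj_\cX(x)$ and $y_{t+1}=\proj_\cX\big((x+ty_t-\lambda G_t)/(t+1)\big)$, where $G_t=G(y_t,\xi_t)$. Adding $Q(p)-Q(y_1)\ge\frac12\|y_1-p\|^2$ to \eqref{eq:sc} gives $\|y_1-p\|\le\lambda L$. The point $y_{t+1}$ minimizes $\lambda\ip{G_t}{\cdot}+Q+\frac t2\|\cdot-y_t\|^2$ on $\cX$, so
$$\lambda\ip{G_t}{y_{t+1}-p}+Q(y_{t+1})-Q(p)+\tfrac t2\|y_{t+1}-y_t\|^2+\tfrac{t+1}2\|y_{t+1}-p\|^2\le\tfrac t2\|y_t-p\|^2.$$
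Combine this with \eqref{eq:sc} and with $g(y_{t+1})-g(p)\le L\|y_{t+1}-y_t\|+\ip{\EE[G_t\mid y_t]}{y_t-p}$. For $r_t=\EE\|y_t-p\|^2$ we obtain
$$(t+2)r_{t+1}\le tr_t+\lambda^2\,\EE(L+\|G_t\|)^2/t\le tr_t+4\lambda^2L^2/t.$$
Multiplying by $t+1$ and summing yields $r_t\le8\lambda^2L^2/t$. Thus $(x-y_t)/\lambda$ is an $\eta$-estimate once $t\ge8L^2/\eta^2$.

For the second claim, take $\lceil8\ln(1/\delta)\rceil$ independent $(\eta/6)$-estimates. By the inequalities of Chebyshev and Hoeffding, with probability at least $1-\delta$ more than half of them are within $\eta/3$ of the target. Return one that is within $2\eta/3$ of more than half of the estimates, or the first one if there is none.
\end{proof}

Each estimate below uses new samples, so its guarantee holds conditionally on the past. We call an $(\eta,\delta)$-estimate \emph{accurate} if its error is at most $\eta$. The next observation says that errors in proximal steps add up in squares.

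\begin{lem}[Inexact proximal step]\label{lem:pyth}
If $u\in\partial\psi(p)$, $u'\in\partial\psi(p')$, and $p'=p-\lambda(u'-e)$ with $\lambda>0$, then $\|u'\|^2\le\|u\|^2+\|e\|^2$. Equivalently, $\|\nabla\psi_\lambda(p+\lambda e)\|^2\le\|u\|^2+\|e\|^2$.
\end{lem}
\begin{proof}
Monotonicity of $\partial\psi$ gives $0\ge2\ip{u'-u}{u'-e}=\|u'\|^2-\|u\|^2-\|e\|^2+\|u'-u-e\|^2$.
\end{proof}

Taking $p=x$, or taking $p$ to be a minimizer of $\varphi$, shows that
\begin{equation}\label{eq:start}
\|\nabla\varphi_\lambda(x)\|\le\min\{L,D/\lambda\}\qquad\text{for all }x\in\cX.
\end{equation}
Taking $p=x-\lambda\nabla\varphi_\lambda(x)\in\cX$ and using $\|\proj_\cX(x)-p\|\le\|x-p\|$ shows that
\begin{equation}\label{eq:end}
\|\nabla\varphi_{\lambda_*}(\proj_\cX(x))\|\le\sqrt2\,\|\nabla\varphi_\lambda(x)\|\qquad\text{for all }x\in\R^d,\ \lambda\le\lambda_*.
\end{equation}

\begin{lem}[A dimension-free bound]\label{lem:free}
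For $\eps\le L$, one can find $\bar z\in\cX$ with $\EE\|\nabla\varphi_{\lambda_*}(\bar z)\|^2\le\eps^2$ using $O(K^2L^2/\eps^2)$ oracle calls and projections.
\end{lem}
\begin{proof}
Let $M=K+3$, $\lambda_k=2^{M-k}\lambda_*$, $\eta^2=\eps^2/(16M)$, and $x_0\in\cX$. Set $x_{k+1}=x_k-\lambda_k\hat u_k$, where $\hat u_k$ is an $\eta$-estimate of $u_k=\nabla\varphi_{\lambda_k}(x_k)$. Then $\|u_0\|\le\eps/4$ by \eqref{eq:start}, and $\EE\|u_{k+1}\|^2\le\EE\|u_k\|^2+4\eta^2$ by Lemma~\ref{lem:pyth}. Hence $\EE\|u_M\|^2\le\eps^2/2$, and \eqref{eq:end} applies.
\end{proof}

This argument pays for an error at each of the $K$ scales. We will arrange to pay only $O(d)$ times. After subtracting a linear function from $\varphi$, we decrease $\lambda$ for as long as the gradient stays below a threshold $\tau\approx\eps/\sqrt d$. If this process stalls, there is a segment along which the envelope is almost affine. We refine that segment until the component of all later gradients along it is essentially fixed. A determinant argument then shows that only $O(d)$ stalls can occur.

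Fix for now $0<\tau\le L$ and $0<\delta\le\frac1{100}$. Set $\ell=\log(1/\delta)$ and $\theta=c_0\tau$, where $c_0\le\frac1{100}$ is an absolute constant chosen in Lemma~\ref{lem:flatten}. We measure cost in \emph{units} of $L^2/\tau^2$ oracle calls and projections. Let $\psi=\varphi-\ip v\cdot$ for a known vector $v$. Since
\begin{equation}\label{eq:tilt}
\nabla\psi_\lambda(x)=\nabla\varphi_\lambda(x+\lambda v)-v,
\end{equation}
Lemma~\ref{lem:est} applies to $\psi$ at the same cost. Define the score
$$s(x,\lambda)=\begin{cases}\|\nabla\psi_\lambda(x)\|-\tau&\text{if }\lambda\le\lambda_*,\\
\max\big\{\|\nabla\psi_\lambda(x)\|-\tau,\ \tau-\|\nabla\psi_{2\lambda}(x)\|\big\}&\text{if }\lambda>\lambda_*.\end{cases}$$
A small score indicates either arrival at the final scale or a stall. We need a test for it whose rejections are cheap.

\begin{lem}[Sequential test]\label{lem:test}
There is a test that accepts $(x,\lambda)$ with probability at least $0.99$ if $s(x,\lambda)\le\theta$, and with probability at most $\delta$ if $s(x,\lambda)>3\theta$. It always costs $O(\ell^3)$ units, and on every input $\EE[\mathrm{cost}\cdot\mathbf 1_{\rm reject}]=O(1)$ units.
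\end{lem}
\begin{proof}
Let $\delta_j=2^{-2^j}/100$ and $t_j=3\theta(1-2^{-j})$. In stage $j=1,\dots,\lceil\log\ell\rceil$, compute a number $\hat s_j$ that is within $2^{-j}\theta$ of the score with probability at least $1-\delta_j$. This costs $O(8^j)$ units. Reject at once if $\hat s_j>t_j$, and accept if no stage rejects.

If the score is at most $\theta$, then every accurate stage passes. If it exceeds $3\theta$, then acceptance requires the last stage to be inaccurate, which has probability at most $\delta$. Finally, $t_{j+1}=t_j+2^{-j}\theta+2^{-j-1}\theta$, so a rejection at stage $j+1$ requires stage $j$ or stage $j+1$ to be inaccurate. The last claim follows because $\sum_j8^{j+1}(\delta_j+\delta_{j+1})$ converges.
\end{proof}

Algorithm~\ref{alg:search} looks for a pair with small score. It corrects its mistakes by backtracking, an idea from the noisy binary search of Feige, Raghavan, Peleg, and Upfal \cite{FRPU}.

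\smallskip
\begin{algorithm}[H]
\KwData{A pair $(x_0,\lambda_0)$, placed at the bottom of a stack.}
{\bf Repeat} the following round, where $(x,\lambda)$ is the top of the stack:\\
\quad 1. If $\lambda>\lambda_*$, compute a $(\theta/5,0.01)$-estimate $\hat u$ of $\nabla\psi_{2\lambda}(x)$. If moreover $\|\hat u\|\le\tau$, push $(x-2\lambda\hat u,\lambda/2)$ and end the round.\\
\quad 2. Apply the test of Lemma~\ref{lem:test} to $(x,\lambda)$. If it accepts, {\bf return} $(x,\lambda)$. Otherwise pop the top entry, unless it is the bottom one.
\caption{$\textrm{Search}(\psi,x_0,\lambda_0)$}
\label{alg:search}
\end{algorithm}
\smallskip

\begin{lem}[Guarantee for Search]\label{lem:search}
Suppose $\|\nabla\psi_{\lambda_0}(x_0)\|\le\tau$. Then Algorithm~\ref{alg:search} almost surely returns a pair $(x,\lambda)$ with $\lambda=2^{-k}\lambda_0$ for some $k\ge0$, and $\|x-x_0\|\le4\lambda_0\tau$. Its expected cost is $O(\EE k+\ell^3)$ units, and $\PP[s(x,\lambda)>3\theta]\le2\delta(\EE k+1)$.
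\end{lem}
\begin{proof}
Call an entry $(x,\lambda)$ \emph{valid} if $\|\nabla\psi_\lambda(x)\|\le\tau+\theta$. The bottom entry is valid. Let $W$ be the number of valid entries above the bottom minus the number of invalid ones, increased by one when the algorithm returns. A round changes $W$ by at most one. We claim that it increases $W$ with conditional probability at least $0.98$.

Suppose that $\hat u$, if computed, is accurate. By Lemma~\ref{lem:pyth}, a pushed entry has gradient norm at most $(\tau+\theta/5)+4\theta/5$, so it is valid. If nothing is pushed and the top entry is invalid, then it is either popped or returned. If nothing is pushed and the top entry is valid, then its score is at most $\theta$, and it is returned with probability at least $0.99$. This proves the claim.

The height of the stack is bounded deterministically, since nothing is pushed when $\lambda\le\lambda_*$. Hence $W$ is bounded above, and at termination $W\le k+1$. By optional stopping, the expected number of rounds is at most $(\EE k+1)/0.96$. The bounds on the cost and on the error probability follow by summing those of Lemma~\ref{lem:test} over the rounds, since only one test accepts. Finally, a push from scale $\lambda$ moves the point by at most $2\lambda\tau$, which gives $\|x-x_0\|\le4\lambda_0\tau$.
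\end{proof}

To exploit a stall, we measure how far $\psi_\lambda$ is from affine on a segment by
$$\Gamma(x,b,\lambda)=\lambda^{-1}\big(\psi_\lambda(x+\lambda b)+\psi_\lambda(x-\lambda b)-2\psi_\lambda(x)\big).$$

\begin{lem}[Second differences]\label{lem:second}
Write $\Gamma=\Gamma(x,b,\lambda)$ and $u(t)=\nabla\psi_\lambda(x+t\lambda b)$.
\begin{enumerate}
\item[(a)] For $|t|\le1$, we have $\|u(t)-u(0)\|^2\le2\Gamma$.
\item[(b)] If $t$ is uniform on $[-\frac12,\frac12]$, then $\EE\ip{u(t+\frac1{64})-u(t-\frac1{64})}{b}\le\Gamma/8$.
\item[(c)] If $\zeta=\nabla\psi_\lambda(z)$, then $|\ip{\zeta-u(0)}b|\le\Gamma+\|\zeta-u(0)\|\,\|z-x\|/\lambda$.
\item[(d)] If $x\pm\lambda b=z_\pm+\lambda e_\pm$ and $u_\pm=\nabla\psi_\lambda(z_\pm)$, then $\Gamma\le\ip{u_+-u_-}b+\frac12(\|e_+\|^2+\|e_-\|^2)$.
\end{enumerate}
\end{lem}
\begin{proof}
The function $\beta(t)=\lambda^{-1}(\psi_\lambda(x+t\lambda b)-\psi_\lambda(x))-t\ip{u(0)}b$ is convex and nonnegative, and $\beta(1)+\beta(-1)=\Gamma$. Thus $\beta\le\Gamma$ on $[-1,1]$, and (a) follows from \eqref{eq:smooth}. The expectation in (b) equals
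$$\int_{-1/2}^{1/2}\big(\beta'(t+\tfrac1{64})-\beta'(t-\tfrac1{64})\big)\,dt\le\tfrac1{32}\big(\beta'(\tfrac34)-\beta'(-\tfrac34)\big)\le\tfrac4{32}\big(\beta(1)+\beta(-1)\big).$$
For (c), the gradient inequalities at $z$ and at $x$ give
$$\psi_\lambda(x\pm\lambda b)\ge\psi_\lambda(x)+\ip{u(0)}{z-x}+\ip\zeta{x\pm\lambda b-z},$$
that is, $\beta(\pm1)\ge\pm\ip{\zeta-u(0)}b-\ip{\zeta-u(0)}{z-x}/\lambda$. For (d), expand around $z_\pm$, bounding $\psi_\lambda(x\pm\lambda b)$ from above by \eqref{eq:smooth} and $\psi_\lambda(x)$ from below by convexity. This gives $\psi_\lambda(x\pm\lambda b)-\psi_\lambda(x)\le\pm\lambda\ip{u_\pm}b+\frac\lambda2\|e_\pm\|^2$. Now add the two inequalities.
\end{proof}

Part (b) quantifies the classical fact that a convex function on a line has a second derivative almost everywhere. Algorithm~\ref{alg:flatten} uses it to double $b$ repeatedly while keeping $\Gamma$ small. The absolute constant $C_0$ is chosen in Lemma~\ref{lem:flatten}.

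\smallskip
\begin{algorithm}[H]
\KwData{A pair $(x,\lambda)$. Set $J=\lceil2\ell\rceil+1$ and $\lambda_j=128^{-j}\lambda$.}
{\bf Repeat} the following trial:\\
\quad 1. Compute a $\theta$-estimate $\hat u$ of $\nabla\psi_{2\lambda}(x)$. Set $b_0=\hat u/2$ and $x_0=x-\lambda b_0$.\\
\quad 2. For $j=0,\dots,J-1$, draw $t$ uniformly from $[-\frac12,\frac12]$, set $y_\pm=x_j+(t\pm\frac1{64})\lambda_jb_j$, compute $(\theta/J)$-estimates $\hat u_\pm$ of $\nabla\psi_{\lambda_j}(y_\pm)$, and define $x_{j+1},b_{j+1}$ by
$$x_{j+1}\pm\lambda_{j+1}b_{j+1}=y_\pm-(\lambda_j-\lambda_{j+1})\hat u_\pm.$$
\quad 3. Set $w=2^{1-J}b_J$ and compute a $(\tau/20,\delta)$-estimate $\tilde u$ of $\nabla\psi_{\lambda_J}(x_J)$. {\bf Return} $(x_J,\lambda_J,w)$ if
$$\big|\|w\|-\tau\big|\le\tau/10,\qquad\|\tilde u-w\|\le\tau/10,\qquad\|x_J-x\|\le C_0\lambda\tau.$$
\caption{$\textrm{Flatten}(\psi,x,\lambda)$}
\label{alg:flatten}
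\end{algorithm}
\smallskip

\begin{lem}[Guarantee for Flatten]\label{lem:flatten}
The constants $c_0,C_0$ can be chosen so that the following holds. Suppose $\lambda>\lambda_*$ and $s(x,\lambda)\le3\theta$. Then Algorithm~\ref{alg:flatten} has expected cost $O(\ell^3)$ units. Let $(x',\lambda',w)$ be its output, and set $u'=\nabla\psi_{\lambda'}(x')$ and $p'=x'-\lambda'u'$. With probability at least $1-4\delta$, we have $\|u'-w\|\le\tau/5$ and
\begin{equation}\label{eq:slab}
|\ip{\zeta-u'}w|\le\delta\tau^2+\delta^2\|\zeta-u'\|\left(\|\zeta-u'\|+\frac{\|p-p'\|}{\lambda'}\right)\quad\text{whenever }\zeta\in\partial\psi(p).
\end{equation}
\end{lem}
\begin{proof}
Until $c_0$ is chosen, the implicit constants do not depend on it. Let $u^{(1)}=\nabla\psi_\lambda(x)$ and $u^{(2)}=\nabla\psi_{2\lambda}(x)$. By \eqref{eq:shift}, $u^{(2)}=\nabla\psi_\lambda(x-\lambda u^{(2)})$. Cocoercivity and the bound on the score give
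$$\|u^{(1)}-u^{(2)}\|^2\le\ip{u^{(1)}-u^{(2)}}{u^{(2)}}\le\tfrac12\big(\|u^{(1)}\|^2-\|u^{(2)}\|^2\big)\le6\tau\theta.$$
In particular, $\tau-3\theta\le\|u^{(2)}\|\le\|u^{(1)}\|\le\tau+3\theta$.

Consider one trial. Write $\Gamma_j=\Gamma(x_j,b_j,\lambda_j)$, $u_j=\nabla\psi_{\lambda_j}(x_j)$, and $\|\cdot\|_{L_2}=(\EE\|\cdot\|^2)^{1/2}$. Lemma~\ref{lem:second}(d), with $z_+=x$ and $z_-=x-\lambda u^{(2)}$, gives $\EE\Gamma_0=O(\tau\theta)$. Part (a) gives $\|u_0-u^{(1)}\|^2\le2\Gamma_0$, and hence $\|u_0-u^{(2)}\|_{L_2}=O(\sqrt{\tau\theta})$.

At step $j$, put $u_\pm=\nabla\psi_{\lambda_j}(y_\pm)$, $e_\pm=127(u_\pm-\hat u_\pm)$, and $\gamma=\ip{u_+-u_-}{b_j}$. Part (b) gives $\EE\gamma\le\EE\Gamma_j/8$, and the update reads
\begin{equation}\label{eq:b}
b_{j+1}=2b_j-\tfrac{127}2(u_+-u_-)+\tfrac12(e_+-e_-).
\end{equation}
The points $z_\pm=y_\pm-(\lambda_j-\lambda_{j+1})u_\pm$ satisfy $\nabla\psi_{\lambda_{j+1}}(z_\pm)=u_\pm$ by \eqref{eq:shift}, and $x_{j+1}\pm\lambda_{j+1}b_{j+1}=z_\pm+\lambda_{j+1}e_\pm$. Part (d), \eqref{eq:b}, and Young's inequality therefore yield
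$$\Gamma_{j+1}\le2\gamma+\|e_+\|^2+\|e_-\|^2,\qquad\text{so}\qquad\EE\Gamma_{j+1}\le\tfrac14\EE\Gamma_j+O(\theta^2/J^2).$$
Thus $(\EE\Gamma_j)^{1/2}=O(m_j)$, where $m_j=2^{-j}\sqrt{\tau\theta}+\theta/J$. By part (a) and the Lipschitz continuity of $\nabla\psi_{\lambda_{j+1}}$,
$$\|u_\pm-u_j\|\le\sqrt{2\Gamma_j},\qquad\|u_{j+1}-u_+\|\le\sqrt{2\Gamma_{j+1}}+\|e_+\|.$$
Hence both $\|u_{j+1}-u_j\|_{L_2}$ and $\|b_{j+1}-2b_j\|_{L_2}$ are $O(m_j)$. Summing, we find for all $j\le J$ that
\begin{equation}\label{eq:close}
\|u_j-u^{(2)}\|_{L_2}+\|2^{1-j}b_j-u^{(2)}\|_{L_2}=O(\sqrt{\tau\theta})=O(\sqrt{c_0}\,\tau).
\end{equation}
Moreover, $\|x_{j+1}-x_j\|\le\frac12\lambda_j(\|b_j\|+\|\hat u_+\|+\|\hat u_-\|)$, and the right side has $L_2$ norm $O(2^j\lambda_j\tau)$. Therefore $\|x_J-x\|_{L_2}=O(\lambda\tau)$.

Choose $C_0$ so that $\|x_J-x\|\le C_0\lambda\tau$ with probability at least $0.9$. Choose $c_0$ so that $\EE\Gamma_J\le\tau^2$ and, by \eqref{eq:close}, so that $u_J$ and $w$ both lie within $\tau/100$ of $u^{(2)}$ with probability at least $0.9$. If these events occur and $\tilde u$ is accurate, then the trial returns. Hence the expected number of trials is at most two. Each costs $O(J^3)$ units.

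Except with probability $4\delta$, every trial performed has an accurate $\tilde u$ and satisfies $\Gamma_J\le\tau^2/\delta$. In that case $\|u'-w\|\le\tau/5$. Inequality \eqref{eq:slab} follows from Lemma~\ref{lem:second}(c) with $z=p+\lambda'\zeta$, because $2^{1-J}\le\delta^2$.
\end{proof}

The number of stalls is controlled by the following determinant argument. It is the one used to bound the eluder dimension of linear functions \cite{RV}.

\begin{lem}[Nearly triangular systems]\label{lem:rank}
Let $N=150d$. There are no vectors $w_1,\dots,w_N$, $\Delta_1,\dots,\Delta_N\in\R^d$ of norm at most $2$ such that $\ip{w_i}{\Delta_i}\ge\frac12$ for all $i$ and $|\ip{w_i}{\Delta_j}|\le N^{-1/2}$ for all $j>i$.
\end{lem}
\begin{proof}
Suppose there are, and set $V_i=I+\sum_{j>i}\Delta_j\Delta_j^T$. Then $w_i^TV_iw_i\le5$, so the Cauchy--Schwarz inequality gives $\Delta_i^TV_i^{-1}\Delta_i\ge\frac1{20}$. Hence $\det V_{i-1}\ge1.05\det V_i$, and
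$$1.05^{150d}\le\det V_0\le(\operatorname{tr}V_0/d)^d\le601^d.$$
This is false, since $1.05^{150}>1000$.
\end{proof}

Algorithm~\ref{alg:main} assembles the pieces. The small absolute constants $c_1,c_2$ are chosen in the proof that follows it.

\smallskip
\begin{algorithm}[H]
\KwData{$x_1\in\cX$, accuracy $\eps\le L$, and an integer $M\ge\max\{d,2\}$ with $2^M\ge8\rho D/\eps$.}
Set $N=150d$, $\tau=c_1\eps/\sqrt d$, $\delta=c_2/M$, and $\lambda_1=2^M\lambda_*$.\\
{\bf Phase} $i=1,\dots,N$:\\
\quad 1. Compute a $(\tau,\delta)$-estimate $\hat u$ of $\nabla\varphi_{\lambda_i}(x_i)$, and set $y_i=x_i-\lambda_i\hat u$.\\
\quad 2. Compute a $(\tau/10,\delta)$-estimate $v_i$ of $\nabla\varphi_{\lambda_i}(y_i)$, and set $\psi=\varphi-\ip{v_i}\cdot$.\\
\quad 3. Set $(x,\lambda)=\textrm{Search}(\psi,y_i-\lambda_iv_i,\lambda_i)$.\\
\quad 4. If $\lambda\le\lambda_*$, set $(x_{i+1},\lambda_{i+1})=(x+\lambda v_i,\lambda)$ and {\bf return} $\proj_\cX(x_{i+1})$.\\
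\quad 5. Set $(x',\lambda_{i+1},w_i)=\textrm{Flatten}(\psi,x,\lambda)$ and $x_{i+1}=x'+\lambda_{i+1}v_i$.\\
{\bf Return} $x_1$ if no phase has returned.
\caption{Proximal search with flattening}
\label{alg:main}
\end{algorithm}
\smallskip

\begin{thm}[Convergence with constant probability]\label{thm:prob}
There is an absolute constant $C$ with the following property. Run Algorithm~\ref{alg:main} for at most $CL^2\eps^{-2}(dM+d^2\log^3(2d))$ oracle calls and projections, returning $x_1$ if this budget is exhausted. Then the output $z\in\cX$ satisfies $\|\nabla\varphi_{\lambda_*}(z)\|\le\eps$ with probability at least $7/8$.
\end{thm}
\begin{proof}
Consider first the run without a budget. Say that a \emph{failure} occurs if an estimate in step 1 or 2 is inaccurate, if Search returns a pair with score above $3\theta$, or if the conclusion of Lemma~\ref{lem:flatten} is violated. Up to the first failure, each subroutine is called with its hypothesis satisfied; for Search this follows from \eqref{eq:tilt}. The integers $k$ of Lemma~\ref{lem:search} sum to at most $M$ over all phases. Hence a failure has probability $O(\delta(M+N))$, which is at most $1/16$ for small $c_2$.

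The expected cost up to termination or the first failure is $O(M+d\log^3M)$ units. Since $\log^3M\le4\log^3d+4\log^3(M/d)$, this is $O(M+d\log^3(2d))$ units, each of size $O(dL^2/\eps^2)$. By Markov's inequality, for large $C$ the run has no failure and stays within the budget with probability at least $7/8$. We show that every such run succeeds. Write
$$u_i=\nabla\varphi_{\lambda_i}(x_i),\quad p_i=x_i-\lambda_iu_i,\qquad\bar u_i=\nabla\varphi_{\lambda_i}(y_i),\quad\bar p_i=y_i-\lambda_i\bar u_i,$$
so that $u_i\in\partial\varphi(p_i)$ and $\bar u_i\in\partial\varphi(\bar p_i)$.

We first check that a whole phase acts as one inexact proximal step. Step 1 gives $\|y_i-p_i\|\le\lambda_i\tau$. By \eqref{eq:tilt}, together with the score bound in step 4 or Lemma~\ref{lem:flatten} in step 5, we have $\|u_{i+1}-v_i\|\le2\tau$. The two subroutines move their starting point $y_i-\lambda_iv_i$ by at most $(4+C_0)\lambda_i\tau$ in total. Consequently,
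$$p_{i+1}=p_i-\lambda_i(u_{i+1}-e_i),\qquad\bar p_i=p_i-\lambda_i(\bar u_i-\bar e_i),\qquad\|e_i\|,\|\bar e_i\|=O(\tau).$$
By Lemma~\ref{lem:pyth}, both $\|u_{i+1}\|^2$ and $\|\bar u_i\|^2$ are at most $\|u_i\|^2+O(\tau^2)$. Also $\|u_1\|\le\eps/4$ by \eqref{eq:start}. For small $c_1$, we therefore have in every phase
\begin{equation}\label{eq:small}
\|u_{i+1}\|,\ \|\bar u_i\|\le\eps/2,\qquad\|p_{i+1}-p_i\|,\ \|\bar p_i-p_i\|\le\lambda_i\eps.
\end{equation}
If some phase returns, then \eqref{eq:end} completes the proof.

Suppose instead that all $N$ phases reach step 5, and set $\Delta_i=u_{i+1}-\bar u_i$. Then $\|\Delta_i-w_i\|\le0.3\tau$ and $0.9\tau\le\|w_i\|\le1.1\tau$. Thus $\|\Delta_i\|\le2\tau$ and $\ip{w_i}{\Delta_i}\ge\tau^2/2$.

Now let $j>i$. Each phase at least halves $\lambda$, so \eqref{eq:small} places $\bar p_j$ and $p_{j+1}$ within $2\lambda_{i+1}\eps$ of $p_{i+1}$. Apply \eqref{eq:slab} for phase $i$, where $u'=u_{i+1}-v_i$ and $p'=p_{i+1}$, to the subgradients $\bar u_j-v_i$ and $u_{j+1}-v_i$. Adding the two bounds gives
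$$|\ip{w_i}{\Delta_j}|\le2(\delta\tau^2+3\delta^2\eps^2)\le\left(2c_2+\frac{6c_2^2}{c_1^2}\right)\frac{\tau^2}d\le\frac{\tau^2}{\sqrt N},$$
provided that $c_2$ is small. After division of all the vectors by $\tau$, this contradicts Lemma~\ref{lem:rank}.
\end{proof}

It remains to pass to a bound in expectation without losing a further logarithm.

\begin{thm}[Upper complexity bound]\label{thm:upper}
Assume (A1)--(A3), and let $\rho>0$ and $0<\eps\le L$. One can find $\bar z\in\cX$ with $\EE\|\nabla\varphi_{1/(2\rho)}(\bar z)\|\le\eps$ using
$$O\left(\frac{L^2}{\eps^2}\min\big\{dK+d^2\log^3(2d),\ K^2\big\}\right)$$
calls to the stochastic subgradient oracle and to $\proj_\cX$.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:free}, it suffices to attain the first term of the minimum when $d\le K$. Let $\eps_j=2^j\eps/6$, and let $m$ be the first index with $\eps_m\ge L$. For $0\le j<m$, let $z_j$ be the output of an independent run of Theorem~\ref{thm:prob} with accuracy $\eps_j$ and $M=K+6$. Let $z_m\in\cX$ be arbitrary. Use Lemma~\ref{lem:est} to estimate $a_j=\|\nabla\varphi_{\lambda_*}(z_j)\|$ by a number $\hat a_j$ with mean squared error at most $2^{j/2}\eps_0^2$. Let $\bar z$ be the point $z_j$ that minimizes $\hat a_j+\eps_j$. The costs decrease geometrically in $j$, so their sum is as claimed.

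Let $j^*$ be the first index with $a_j\le\eps_j$. It exists by \eqref{eq:start}, and $\PP[j^*\ge j]\le8^{-j}$. Hence $\EE\eps_{j^*}\le\frac43\eps_0$. Put $E=\max_j(|\hat a_j-a_j|-\eps_j)_+$. The inequality $(t-\eps_j)_+\le t^2/(4\eps_j)$ gives $\EE E\le\frac14\eps_0\sum_j2^{-j/2}\le\eps_0$. By the choice of $\bar z$,
$$\|\nabla\varphi_{\lambda_*}(\bar z)\|\le\hat a_{j^*}+\eps_{j^*}+E\le3\eps_{j^*}+2E.$$
The right side has expectation at most $6\eps_0=\eps$.
\end{proof}

The restriction $\eps\le L$ is harmless: for larger $\eps$, every point of $\cX$ is a solution by \eqref{eq:start}.

\subsection{Lower Complexity Bounds}\label{sec:lower}

We now show that the factor $d$ cannot be avoided by any randomized algorithm. Auxiliary notation in this subsection is independent of that used above.

The hard function has $n$ coordinates, each with a kink at a hidden location, and a near-stationary point must be close to most of the kinks. Independent locations would not suffice, because the $n$ binary searches could run in parallel. We instead let the location of each kink depend on a running score, which records the success of the earlier coordinates. From the query alone, the oracle can then identify the few coordinates that could raise the score appreciably, and spend its variance on hiding them. It does so by revealing them with small probability, a device used by Arjevani et al.\ \cite{Arj} for nonconvex problems.

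We begin with the score. Given $\chi_1,\dots,\chi_n\in[0,1]$, set $B_1=0$, $Z_1=1$, and
\begin{equation}\label{eq:rec}
A_j=B_j+Z_j,\qquad B_{j+1}=B_j+\chi_jZ_j,\qquad Z_{j+1}=(1-\chi_j)\frac{Z_j}2+\chi_j\frac{Z_j(5-Z_j)}4.
\end{equation}
By induction, $Z_j\in(0,1]$ and $A_j\in(0,j]$. Define
$$\Phi=\max\big(\{0\}\cup\{A_j:\chi_j>0\}\big),\qquad\cU=\{j\le n:A_j>\Phi\}.$$

\begin{lem}[Properties of the score]\label{lem:score}
We have $B_j\le\Phi$ for all $j\le n+1$, and $\sum_{j\in\cU}\sqrt{Z_j}\le8$. If $\chi_j=1$ for at least $0.9n$ indices, then $\Phi\ge n/2$.
\end{lem}
\begin{proof}
The sequence $B_j$ changes only when $\chi_j>0$, and then $B_{j+1}\le A_j\le\Phi$. This proves the first claim.

If $j\in\cU$, then $\chi_j=0$ and $\Phi-B_j<Z_j$. Since $Z_{i+1}-Z_i\le\frac14(B_{i+1}-B_i)$ for all $i$, every $k>j$ satisfies $Z_k\le\frac12Z_j+\frac14(\Phi-B_j)\le\frac34Z_j$. Hence $\sum_{j\in\cU}\sqrt{Z_j}\le(1-\sqrt3/2)^{-1}\le8$.

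Finally, let $S=\{j:\chi_j=1\}$. We always have $Z_{j+1}\ge Z_j/2$, while $\ln(Z_{j+1}/Z_j)\ge(1-Z_j)/5$ for $j\in S$. Thus
$$0\ge\ln Z_{n+1}\ge\tfrac15\sum_{j\in S}(1-Z_j)-(n-|S|)\ln2.$$
If $|S|\ge0.9n$, then $\Phi\ge B_{n+1}\ge\sum_{j\in S}Z_j\ge0.9n-0.5n\ln2\ge n/2$.
\end{proof}

Let $m$ be an integer with $q:=2^m\ge\max\{n,128\}$, and set $\alpha=q^{-3}$ and $\sigma=q^{-10}$. Fix smooth functions $\chi,\omega\colon\R\to[0,1]$ such that $\chi=1$ on $[-1,1]$, $\chi=0$ outside $(-2,2)$, $\omega=0$ outside $(-1,1)$, and $\sum_{k\in\mathbb Z}\omega(t-k)=1$ for all $t$. A \emph{node} is a pair of integers $(j,k)$ with $1\le j\le n$ and $0\le k\le n/\alpha$. Given a number $\vartheta_{j,k}\in[0,1]$ for each node, put
$$H_j(A)=\sum_k\vartheta_{j,k}\,\omega(A/\alpha-k).$$
For $y\in\R^n$, run the recursion \eqref{eq:rec} with
\begin{equation}\label{eq:h}
h_j=H_j(A_j),\qquad\chi_j=\chi\big((y_j-h_j)/\sigma\big).
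\end{equation}
Each $h_j\in[0,1]$ is then a smooth function of $y_1,\dots,y_{j-1}$. For a number $\nu>0$ specified below, define
$$f(x)=\sum_{j=1}^n\nu^j\big(|y_j-h_j|+R(y_j)\big),\qquad\text{where}\quad y_j=x_j/\nu^j,\quad R(t)=\tfrac14\sqrt{1+t^2}.$$
For $s\in\{\pm1\}^n$, let $f^s$ be the same expression with $|y_j-h_j|$ replaced by $s_j(y_j-h_j)$, so that $f=\max_sf^s$. Let $F$ be the sum of $f$ and the indicator function of $[-1,1]^n$. We regard $\Phi$ as a function of $x$.

\begin{lem}[The hard function]\label{lem:convex}
There are an absolute constant $C_1\ge1$ and a choice of $\nu$, depending only on $q$, such that the following hold for every $\vartheta$.
\begin{enumerate}
\item[(a)] Each $f^s$ is convex, and $\partial f^s/\partial x_i=s_i+R'(y_i)+e^s_i(x)$ with $|e_i^s(x)|\le2q^{-4}$. In particular, $f$ is convex and Lipschitz on $\R^n$.
\item[(b)] If $\lambda\le q^{-C_1n}$ and $\|\nabla F_\lambda(x)\|\le\sqrt n/8$, then $\Phi(x)\ge n/2$.
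\end{enumerate}
\end{lem}
\begin{proof}
Write $S_j=(B_j,Z_j)$. At all states that can occur, the maps $(S_j,y_j)\mapsto S_{j+1}$ and $S_j\mapsto h_j$ have first and second derivatives bounded by an absolute power of $q$. The first map is locally independent of $y_j$ when $|y_j|>2$.

Differentiate along a line with direction $\dot y$. Put $\beta_i=\dot y_i^2\,\mathbf 1\{|y_i|\le2\}$ and $E_j=\|\dot S_j\|^2+\|\ddot S_j\|$. The chain rule gives
$$E_1=0,\qquad E_{j+1}\le\Lambda(E_j+\beta_j),\qquad\dot h_j^2+|\ddot h_j|\le\Lambda E_j,$$
where $\Lambda=q^C$ for an absolute constant $C\ge1$. Therefore
\begin{equation}\label{eq:der}
\dot h_j^2+|\ddot h_j|\le\sum_{i<j}\Lambda^{2(j-i)}\beta_i,\qquad\text{and in particular}\qquad\left|\frac{\partial h_j}{\partial y_i}\right|\le\Lambda^{j-i}\quad(i<j).
\end{equation}
Take $\nu=q^{-4}\Lambda^{-2}$. Then $\sum_j\nu^j|\ddot h_j|\le2q^{-4}\sum_i\nu^i\beta_i$. On the other hand, $R''\ge0$ everywhere and $R''\ge\frac1{45}$ on $[-2,2]$. Thus $f^s$ has nonnegative second derivative along every line. Also $e_i^s=-\sum_{j>i}s_j\nu^{j-i}\,\partial h_j/\partial y_i$, and \eqref{eq:der} completes the proof of (a).

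For (b), let $u=\nabla F_\lambda(x)$ and $p=x-\lambda u$, so that $u\in\partial F(p)$. Suppose $y_j\ne h_j$ at $p$. Then all the $f^s$ active at $p$ share the same $s_j$. The $j$th coordinate of a normal vector to the cube is nonzero only if $|p_j|=1$, and then it has the sign $s_j$. Since $|R'|\le\frac14$, part (a) gives $|u_j|\ge\frac12$. As $\|u\|^2\le n/64$, we conclude that $y_j=h_j$ at $p$ for at least $15n/16$ indices.

By \eqref{eq:der}, each $y_j-h_j$ is $\sqrt n\,\nu^{-n}$-Lipschitz in $x$. For those indices we therefore have $|y_j-h_j|\le\lambda n\nu^{-n}\le\sigma$ at $x$, provided $C_1=2C+15$. Hence $\chi_j=1$ at $x$ for these indices, and Lemma~\ref{lem:score} applies.
\end{proof}

We next define the oracle. At a point $x$, let $s_j$ be the sign of $y_j-h_j$, taken to be $+1$ at zero. Set $\pi_0=q^{-6}$, set $\pi_j=\min\{1,1/(n\sqrt{Z_j})\}$ for $j\in\cU$, and set $\pi_j=1$ for the other $j\in\{1,\dots,n\}$. With $\xi_0,\dots,\xi_n$ independent and uniform on $[0,1]$, define
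\begin{equation}\label{eq:oracle}
G^0_j(x,\xi)=R'(y_j)+\frac{\mathbf 1\{\xi_j\le\pi_j\}}{\pi_j}\,s_j+\frac{\mathbf 1\{\xi_0\le\pi_0\}}{\pi_0}\,e_j^s(x).
\end{equation}
Its mean is $\nabla f^s(x)\in\partial f(x)$. Lemma~\ref{lem:score} gives $\sum_{j\ge1}1/\pi_j\le9n$, and Lemma~\ref{lem:convex} gives $\|e^s\|\le q^{-3}$. Hence
\begin{equation}\label{eq:moment}
\big(\EE\|G^0(x,\xi)\|^2\big)^{1/2}\le\tfrac14\sqrt n+3\sqrt n+1\le5\sqrt n.
\end{equation}

\begin{lem}[The score grows slowly]\label{lem:hard}
Let the $\vartheta_{j,k}$ be independent and uniform on $[0,1]$. If a randomized algorithm makes at most $Q=\lfloor n^2m/1000\rfloor$ calls to $G^0$, then its output $x$ satisfies $\PP[\Phi(x)\ge n/2]\le\frac14$.
\end{lem}
\begin{proof}
We may assume that exactly $Q$ calls are made, and we treat the output as query number $Q+1$. We compare the real run with an \emph{ideal run}, which uses the same $\vartheta$, the same samples $\xi$, and the same internal randomness.

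\emph{The ideal run.} This run maintains thresholds $0=a_1<a_2<\cdots$, all multiples of $\alpha$. At query $t$ it evaluates \eqref{eq:rec} and \eqref{eq:h} with one change: if $A_j>a_t$, then the index $j$ is called \emph{hidden} and $\chi_j$ is set to zero. It answers by \eqref{eq:oracle}, computed from these values, with the last term omitted.

A node $(j,k)$ is \emph{involved} in the query if $|A_j/\alpha-k|<1$. At most two nodes are involved for each $j$, and only they enter $H_j(A_j)$. An involved node satisfies $k\alpha\ge a_t$ if $j$ is hidden, and $k\alpha\le a_t$ otherwise. When $j$ is hidden and $\xi_j\le\pi_j$, each involved node $(j,k)$ receives one \emph{exposure}. After the query, we set
$$a_{t+1}=\alpha+\max\big(\{a_t\}\cup\{k\alpha:\text{some node }(j,k)\text{ has at least }m\text{ exposures}\}\big).$$

\emph{Growth of the threshold.} In the ideal evaluation of query $t$ we have $\Phi\le a_t$. By Lemma~\ref{lem:score}, every hidden index therefore lies in $\cU$ and satisfies $A_j-a_t\le Z_j$.

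Suppose that $a_{t+1}-a_t-\alpha>0$. This excess equals $k\alpha-a_t$ for a node $(j,k)$ with at least $m$ exposures. At each of those exposures, at a time $t'\le t$, we had $Z_j+\alpha\ge k\alpha-a_{t'}\ge k\alpha-a_t$. A node is responsible for a positive excess at most once, because afterwards the threshold exceeds $k\alpha$. It follows that
$$a_{Q+1}\le Q\alpha+\frac2m\sum_{t=1}^Q\ \sum_{j\text{ hidden}}\mathbf 1\{\xi_j\le\pi_j\}(Z_j+\alpha),$$
where the inner sum refers to query $t$. The sample for that query is independent of the past, and $\sum_{j\in\cU}\pi_jZ_j\le8/n$ by Lemma~\ref{lem:score}. Using $n,m\le q$, we get
$$\EE a_{Q+1}\le Q\alpha+\frac{2Q}m\left(\frac8n+n\alpha\right)\le\frac{19n}{1000}.$$
Hence $\PP[a_{Q+1}\ge n/2]\le0.04$.

\emph{Guessing a hidden kink.} Call the ideal run \emph{lucky} if, at some query $t\le Q+1$, some hidden index $j$ has $|y_j-h_j|<2\sigma$. In that case some node $(j,k)$ satisfies
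\begin{equation}\label{eq:luck}
k\alpha\ge a_t,\qquad\omega(A_j/\alpha-k)\ge\tfrac12,\qquad|y_j-H_j(A_j)|<2\sigma.
\end{equation}
Fix $t$ and $(j,k)$, and condition on all the randomness except $\vartheta_{j,k}$. Consider the values of $\vartheta_{j,k}$ for which $k\alpha\ge a_t$. For these values, the node has fewer than $m$ exposures before query $t$. Moreover, the thresholds increase strictly, so $j$ was hidden in every earlier query that involved the node.

Thus $\vartheta_{j,k}$ has influenced the earlier answers and thresholds only through the signs $s_j$ shown at its exposures. By induction over the queries, this string of signs determines query $t$ and the value of $A_j$ there. So the pair $(y_j,A_j)$ takes at most $2^m=q$ values. For each of them, \eqref{eq:luck} confines $\vartheta_{j,k}$ to an interval of length at most $8\sigma$. There are at most $2q^5$ nodes and $q^3$ values of $t$. The run is therefore lucky with probability at most $16q^9\sigma=16/q$.

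\emph{Comparison of the two runs.} Suppose that the ideal run is not lucky and that $\xi_0>\pi_0$ in all $Q$ calls. The latter fails with probability at most $q^{-3}$. Induction on $t$, and within each query on $j$, shows that the real and ideal runs coincide. In particular, the real output satisfies $\Phi(x)\le a_{Q+1}$. The result follows because $0.04+16/q+q^{-3}\le\frac14$.
\end{proof}

Rescaling this construction proves the left side of \eqref{eq:main}.

\begin{thm}[Lower complexity bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $d\ge1$ and $0<\eps\le c\min\{L,\rho D\}$. Then there is a box $\cX\subset\R^d$ of diameter $D$ such that, for every randomized algorithm making at most
$$c\,\frac{L^2}{\eps^2}\min\left\{dK,\ \frac{K^2}{\log K}\right\}$$
oracle calls, some Lipschitz convex function $g$ and some oracle obeying (A1)--(A3) force the output $\bar z$ to satisfy $\EE\|\nabla\varphi_{1/(2\rho)}(\bar z)\|>\eps$.
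\end{thm}
\begin{proof}
By taking $c$ small, we may assume that $K$ is as large as we wish. Set
$$n=\min\left\{d,\left\lfloor\frac K{4C_1\log K}\right\rfloor\right\}\ge1,\qquad m=\left\lfloor\frac K{2C_1n}\right\rfloor.$$
Then $q=2^m\ge K\ge\max\{n,128\}$ and $n^2m\ge nK/(4C_1)$. Put $r=D/(2\sqrt n)$, $\mu=16\eps/\sqrt n$, and $\pi=6400\,\eps^2/L^2\le1$. Writing $x'$ for the first $n$ coordinates of $x$, define
$$\cX=[-r,r]^n\times\{0\}^{d-n},\qquad g(x)=\mu r\,f(x'/r).$$
The oracle returns $(\mu/\pi)\,G^0(x'/r,\xi)$, padded with zeros, with probability $\pi$, and returns zero otherwise. It is unbiased, and by \eqref{eq:moment} its second moment is at most $25n\mu^2/\pi=L^2$.

The first $n$ coordinates of $\nabla\varphi_{\lambda_*}(x)$ equal $\mu\nabla F_\lambda(x'/r)$, where
$$\lambda=\frac{\lambda_*\mu}r=\frac{16\eps}{\rho D}\le2^{-K/2}\le q^{-C_1n}.$$
By Lemma~\ref{lem:convex}(b), $\Phi(\bar z'/r)<n/2$ implies $\|\nabla\varphi_{\lambda_*}(\bar z)\|>2\eps$.

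Suppose that the algorithm makes at most $n^2m/(8000\pi)$ calls. By Markov's inequality, with probability at least $7/8$ no more than $Q$ of them invoke $G^0$. Halting before invocation number $Q+1$ produces an algorithm covered by Lemma~\ref{lem:hard}. For random $\vartheta$, we conclude that $\|\nabla\varphi_{\lambda_*}(\bar z)\|>2\eps$ with probability at least $5/8$. Hence $\EE\|\nabla\varphi_{\lambda_*}(\bar z)\|>\eps$ for some fixed $\vartheta$.
\end{proof}

\begin{cor}[Complexity as a function of the dimension]
Let $\eps\le c\min\{L,\rho D\}$. If $d\log^3(2d)\le K$, then
$$T^*=\Theta\left(\frac{dL^2}{\eps^2}\log\frac{\rho D}\eps\right),$$
with absolute implied constants. For every $d$, the complexity $T^*$ is within a factor $O(\log^{3/2}K)$ of $K\min\{d,K\}L^2/\eps^2$.
\end{cor}
\begin{proof}
The condition $d\log^3(2d)\le K$ implies $d=O(K/\log K)$, so Theorems~\ref{thm:upper} and~\ref{thm:lower} match. In general, $K\min\{d,K\}$ lies between the two minima in \eqref{eq:main}. If $d\ge K/\log K$, then their ratio is at most $\log K$. Otherwise it is at most $\min\{K/d,\,1+d\log^3(2K)/K\}\le1+\log^{3/2}(2K)$.
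\end{proof}

\begin{thebibliography}{99}
\setlength{\itemsep}{-1pt}

\bibitem{AZ} Z.~Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. In \emph{NeurIPS}, 2018. arXiv:1801.02982.

\bibitem{ADS} F.~Areces, J.~C. Duchi, and M.~Sommers. Random tilts to find stationary points in stochastic convex optimization. arXiv:2609.17798, 2026.

\bibitem{Arj} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 199:165--214, 2023.

\bibitem{Asi} H.~Asi, Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford. Stochastic bias-reduced gradient methods. In \emph{NeurIPS}, 2021. arXiv:2106.09481.

\bibitem{BCCP} G.~Beretta, T.~Cesari, R.~Colomboni, and A.~Paudice. A minimax analysis of the last iterate of the subgradient method in finite dimension. arXiv:2607.15980, 2026.

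\bibitem{DD} D.~Davis and D.~Drusvyatskiy. Complexity of finding near-stationary points of convex functions stochastically. arXiv:1802.08556, 2018.

\bibitem{FRPU} U.~Feige, P.~Raghavan, D.~Peleg, and E.~Upfal. Computing with noisy information. \emph{SIAM J. Comput.}, 23(5):1001--1018, 1994.

\bibitem{Foster} D.~J. Foster, A.~Sekhari, O.~Shamir, N.~Srebro, K.~Sridharan, and B.~Woodworth. The complexity of making the gradient small in stochastic convex optimization. In \emph{COLT}, 2019. arXiv:1902.04686.

\bibitem{LK} S.~Lee and D.~Kim. Accelerated algorithms for stochastic monotone inclusions with fixed queries. arXiv:2609.35631, 2026.

\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Nes} Yu.~Nesterov. How to make the gradients small. \emph{Optima}, 88:10--11, 2012.

\bibitem{RV} D.~Russo and B.~Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In \emph{NeurIPS}, 2013.

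\end{thebibliography}

\end{document}
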